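# A Gap-Free and Dimension-Free Spectral-Norm Bound for the Real Schur Decomposition of Normal Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mataigne and Gallivan obtain the real Schur decomposition of a real normal matrix $A$ from that of its skew-symmetric part. Their residual bound blows up when distant eigenvalues have close imaginary parts. We remove this dependence without introducing a dependence on the size $n$. Given decompositions of the skew-symmetric and symmetric parts with spectral-norm residuals at most $\eta$, a deterministic correction returns an orthogonal $Q$ and a block-diagonal real Schur form $S$ with $\|AQ-QS\|_2\le C\eta$, where $C$ is an absolute constant. The eigenvalues are arbitrary, and $A$ need only lie within $\eta$ of a normal matrix. The correction is analyzed in exact arithmetic, with a Hermitian eigensolver as a primitive. Up to factors polylogarithmic in $n$ and $\|A\|_2/\eta$, it costs as much as one matrix product and one Hermitian eigenvalue decomposition. The constant $C$ comes from a compactness argument and is not evaluated.

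**Key words.** Normal matrices, real Schur decomposition, backward error, eigenvalue gaps, Lin's theorem.

**AMS subject classifications.** 65F15, 15A60, 15B57.

## 1. Introduction

Symmetric and skew-symmetric eigenvalue problems can be solved with a small residual however their eigenvalues are distributed. A real normal matrix $A$ is the sum of a symmetric matrix $H$ and a skew-symmetric matrix $\Omega$ that commute, so one would like to transfer this guarantee to $A$. The obstacle is that an approximate eigenvector of $H$ or $\Omega$ can mix eigenvectors of $A$ whose eigenvalues are far apart.

Mataigne and Gallivan [14] quantify this effect for their method based on $\Omega$. Let $A$ have real Schur form $S$ and eigenvalues $x_j\pm iy_j$, where the $y_j$ are positive and distinct. If $\widehat Q$ is orthogonal and $\|\Omega\widehat Q-\widehat Q\,\mathrm{skew}(S)\|_F\le\tau\varepsilon_{\rm m}\|A\|_F$, where $\varepsilon_{\rm m}$ is the machine precision, then [14, Thm. 4.4] gives

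$$\|A\widehat Q-\widehat QS\|_F\le\tau\varepsilon_{\rm m}\|A\|_F\Big(1+\max_{j\ne k}\Big|\frac{x_j-x_k}{y_j-y_k}\Big|\Big).\tag{1.1}$$

The last factor is unbounded already for $n=4$. The companion bounds for repeated imaginary parts and real eigenvalues [14, Thms. 4.6 and 4.7] also contain inverse gaps.

Several remedies have been studied. Jacobi sweeps [3, 13] can refine an approximate decomposition. Sutton [17] diagonalizes the two parts in turn and makes further passes over clusters. Kressner and Mataigne [9] use the skew-symmetric part to halve the size of orthogonal eigenvalue problems. He and Kressner diagonalize a random combination of $H$ and $i\Omega$. Their Frobenius-norm bound [6, Cor. 3] is gap-free, but its amplification factor is of order $n^{3.5}$ at constant success probability, and the output is complex. A triangular Schur form does not give a dimension-free bound either (Section 2.2).

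Dimension-free results come from Lin's theorem [11]. In its quantitative form, due to Kachkovskiy and Safarov [8], it states that every complex square matrix $B$ admits a normal $N$ with

$$\|B-N\|_2\le C_{\rm KS}\|BB^*-B^*B\|_2^{1/2},\tag{1.2}$$

where $C_{\rm KS}$ is absolute. For a perturbation of $A$ of size $\eta\le\|A\|_2$, this bound is $O(\sqrt{\eta\|A\|_2})$, so half of the digits are lost.

**Contributions.** Suppose that both $\Omega$ and $H$ have been decomposed with spectral-norm residual at most $\eta$. From these data alone, Algorithm 4.1 computes an orthogonal $Q$ and a real Schur form $S$ with

$$\|AQ-QS\|_2\le C\eta$$

(Theorem 4.4). In the spectral norm, the gap factor of (1.1) is thus replaced by an absolute constant, and all hypotheses on the eigenvalues are dropped. If matrix products and Hermitian eigenvalue decompositions of size $m$ cost $O(m^\omega)$, the algorithm costs $O(n^\omega\ell^3\log 2n)$, where $\ell=\log(2+\|A\|_2/\eta)$. A shorter version has residual at most $C\ell\eta$ and cost $O(n^\omega\ell)$ (Theorem 5.1).

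As in (1.1), orthogonal factors are taken to be exactly orthogonal. The correction is carried out in exact arithmetic, partly with complex numbers; Remark 4.6 describes the errors it tolerates. Passing to the Frobenius norm costs a factor of at most $\sqrt n$. These are worst-case guarantees, and we make no claim about practical running times.

The proof builds on several known ideas. Friis and Rørdam [4] proved Lin's theorem in a quotient $C^*$-algebra by first removing points from the spectrum with polar factors and then cutting along arcs. Working on a lattice after rescaling comes from [8], and Fourier filtering of almost commuting matrices appears in [5]. Our filters are arranged as in alternating direction methods [15]. The last logarithm is removed by matrix multiplicative weights [1], in the spirit of Sherman's method for maximum flow [16]. The ingredients we add are a local winding-number formula for approximate spectral projectors, compatible with the real structure, and a multiscale refinement whose error is linear in $\eta$.

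**Overview.** Section 2 fixes the setting. Section 3 constructs $S$ together with a coarse basis, and Section 4 refines this basis. Section 5 counts operations. Section 6 treats the distance to the real normal matrices. Two auxiliary proofs are in Appendix A.

**Notation.** From now on, $\|\cdot\|$ is the spectral norm, or the norm it induces on linear maps of matrices. We write $\mathrm{sym}(A)=\frac12(A+A^\top)$, $\mathrm{skew}(A)=\frac12(A-A^\top)$ and $|B|=(B^*B)^{1/2}$. A bar denotes entrywise conjugation, $\mathrm O(n)$ is the orthogonal group, and $[B_c]_c$ is a block row. For $z\in\mathbb C$, let $|z|_\infty=\max\{|\mathrm{Re}\,z|,|\mathrm{Im}\,z|\}$. Constants in $O(\cdot)$ do not depend on $n$ or on the data.

## 2. Preliminaries

### 2.1. The normal eigenvalue problem with inexact parts

A *real Schur form* is, up to a symmetric permutation, a block-diagonal real matrix with blocks $[a]$ and $\left[\begin{smallmatrix}a&-b\\b&a\end{smallmatrix}\right]$, $b>0$. The real normal matrices are exactly the products $QSQ^\top$ with $Q\in\mathrm O(n)$ and $S$ a real Schur form.

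**Assumption 2.1.** Let $A\in\mathbb R^{n\times n}$ and $\eta>0$ satisfy $\|A-N\|\le\eta$ for some normal $N\in\mathbb C^{n\times n}$. We are given $\eta$, matrices $\widehat Q,\widehat V\in\mathrm O(n)$, a skew-symmetric real Schur form $\widehat T$ and a real diagonal $\widehat D$ such that

$$\|\mathrm{skew}(A)\widehat Q-\widehat Q\widehat T\|\le\eta,\qquad\|\mathrm{sym}(A)\widehat V-\widehat V\widehat D\|\le\eta.$$

The matrix $N$ is used only in the analysis. If $A$ is normal, take $N=A$.

Let $\delta\in(0,\frac12]$ be a constant, to be fixed in Theorem 3.2. Divide $A,N,\widehat T,\widehat D$ and $\eta$ by $h=2\eta/\delta$. We use these units until Section 4.3. Set

$$X=\widehat V\widehat D\widehat V^\top,\qquad Y=-i\widehat Q\widehat T\widehat Q^\top,\qquad N=X_0+iY_0,$$

where $X_0,Y_0$ are commuting Hermitian matrices. Then $X$ and $Y$ are Hermitian, their eigenvalue decompositions are known, and

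$$\|X-X_0\|\le\delta,\qquad\|Y-Y_0\|\le\delta,\qquad\overline X=X,\qquad\overline Y=-Y.\tag{2.1}$$

### 2.2. Two examples

The matrix $\widehat Q$ in (1.1) has to be modified. Let $D=\mathrm{diag}(1,-1)$, $\Sigma=\mathrm{diag}(1,1+g)$ with $g>0$, and $A=\left[\begin{smallmatrix}D&-\Sigma\\\Sigma&D\end{smallmatrix}\right]$. Take $\widehat Q=R\oplus R$, where $R$ is the rotation by $\pi/4$. Then $\|\mathrm{skew}(A)\widehat Q-\widehat Q\,\mathrm{skew}(A)\|\le g$. However, $\widehat Q^\top\mathrm{sym}(A)\widehat Q$ has off-diagonal entries of modulus $1$. Hence $\|A\widehat Q-\widehat QS\|\ge1$ for every real Schur form $S$.

Truncating a triangular Schur form can lose a power of $n$. For even $n$, let $A$ have superdiagonal entries $\frac2n\min\{k,n-k\}$, $1\le k<n$, and zeros elsewhere. Then $\|AA^\top-A^\top A\|\le4/n$, so $A$ is within $O(n^{-1/2})$ of a normal matrix by (1.2). But $A$ is already triangular, and keeping its diagonal leaves a residual of norm $1$.

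### 2.3. Cells and cutoffs

We tile $\mathbb C$ by unit squares, called *cells*, and identify each cell with its center $c\in\mathbb Z+i\mathbb Z$. The corners are the *vertices*; none of them is real. An *edge* $e=(v,v')$ is an oriented side of a cell. Its reverse is $-e=(v',v)$ and its conjugate is $\bar e=(\bar v,\bar v')$. Let $\partial c$ consist of the four sides of $c$, oriented counterclockwise. Every edge belongs to exactly one $\partial c$.

For $r\in\{1,3,5\}$, fix a smooth even function $f_r:\mathbb R\to[0,1]$ that equals $1$ on $[-r,r]$ and vanishes outside $(-r-1,r+1)$. For $p\in\mathbb C$, write $X_p=X-(\mathrm{Re}\,p)I$ and $Y_p=Y-(\mathrm{Im}\,p)I$. For a cell $c$ and an edge $e$ with midpoint $p$, define

$$F_c=f_1(X_c)f_1(Y_c),\qquad\varphi_c(z)=f_1(\mathrm{Re}(z-c))\,f_1(\mathrm{Im}(z-c)),$$

$$F_e=f_3(X_p)f_3(Y_p),\qquad\varphi_e(z)=f_3(\mathrm{Re}(z-p))\,f_3(\mathrm{Im}(z-p)).$$

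Note that $\varphi_c=1$ on the closed cell $c$. If $e\in\partial c$, then $\varphi_e=1$ wherever $\varphi_c\neq0$. If $v$ is an endpoint of $e$, then $|z-v|_\infty<5$ wherever $\varphi_e(z)\ne0$.

**Lemma 2.2.** *(a) If $g:\mathbb R\to\mathbb R$ is smooth and $g'$ has compact support, there is a constant $C_g$ such that $\|g(X-aI)-g(X_0-aI)\|\le C_g\delta$ for all real $a$. The same holds for $Y$ and $Y_0$.*

*(b) The block row over all cells satisfies $\|[F_c-\varphi_c(N)]_c\|=O(\delta)$.*

*Proof.* See Appendix A. ∎

## 3. A coarse real Schur decomposition

The indicator of a cell is $1/2\pi$ times the sum of the oriented angles under which its sides are seen. In this section, we evaluate this formula on matrices. The angles are discontinuous at vertices and along edges. Each discontinuity is resolved once, and neighboring cells share the result.

### 3.1. The construction

**Vertices.** Let $\chi(t)=tf_5(t)+(1-f_5(t))\,\mathrm{sign}(t)$. This function is smooth and odd, vanishes only at $0$, and equals $\mathrm{sign}(t)$ for $|t|\ge6$. Call $v$ *vertical* if $X_v$ has at most as many eigenvalues in $(-6,6)$ as $Y_v$, and *horizontal* otherwise. This distinction only serves to reduce the cost. Define

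$$B_v=\begin{cases}\chi(X_v)+i\,f_5(X_v)\chi(Y_v)f_5(X_v)&\text{if $v$ is vertical,}\\ f_5(Y_v)\chi(X_v)f_5(Y_v)+i\,\chi(Y_v)&\text{if $v$ is horizontal.}\end{cases}$$

Let $\beta_v(z)$ be the same expression with $X_v,Y_v$ replaced by $\mathrm{Re}(z-v),\mathrm{Im}(z-v)$. It vanishes only at $v$, and $\beta_v(z)=z-v$ for $|z-v|_\infty\le5$.

Let $\Pi_v$ be the spectral projector for $(-6,6)$ of $X_v$ if $v$ is vertical, and of $Y_v$ otherwise. The matrix $B_v$ commutes with $\Pi_v$ and is already unitary on $\ker\Pi_v$. Choose a unitary $U_v$ that commutes with $\Pi_v$ and satisfies $B_v=U_v|B_v|$. By (2.1), $B_{\bar v}=\overline{B_v}$ and $\Pi_{\bar v}=\overline{\Pi_v}$, so we may take $U_{\bar v}=\overline{U_v}$.

**Edges.** For $e=(v,v')$, set

$$M_e=I+F_e(\Pi_{v'}U_{v'}U_v^*\Pi_v-I)F_e^*.$$

Lemma 3.1 shows that $M_e$ is invertible for small $\delta$. Choose Hermitian matrices $\Theta_e$ with

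$$e^{i\Theta_e}=M_e|M_e|^{-1},\qquad\|\Theta_e\|\le\pi,\qquad\Theta_{-e}=-\Theta_e,\qquad\Theta_{\bar e}=-\overline{\Theta_e}.\tag{3.1}$$

To do so, take the principal argument for one edge in each set $\{e,-e,\bar e,-\bar e\}$, and extend by the last two rules. This is valid because $M_{-e}=M_e^*$ and $M_{\bar e}=\overline{M_e}$.

The two rules overlap only when $\bar e=-e$. In that case $M_e^*=\overline{M_e}$, so $M_e$ is complex symmetric. Its unique polar factor is then symmetric, and so is $\Theta_e$, which is a polynomial in that factor. Thus $\Theta_e$ is real and the rules agree.

**Cells.** Define the Hermitian matrix

$$P_c=\frac1{2\pi}F_c\Big(\sum_{e\in\partial c}\Theta_e\Big)F_c^*.\tag{3.2}$$

Conjugation reverses orientation, so (3.1) gives $P_{\bar c}=\overline{P_c}$. Let the columns of $Z_c$ be an orthonormal basis of the invariant subspace of $P_c$ for the eigenvalues above $\frac12$. We choose them with $Z_{\bar c}=\overline{Z_c}$. In particular, $Z_c$ is real when $c$ is real. Only finitely many $Z_c$ have any columns.

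### 3.2. Approximate projectors: a preparatory lemma

**Lemma 3.1.** *For every $\epsilon>0$ there is $\delta(\epsilon)>0$, independent of $n$ and of the data, with the following property. If $\delta\le\delta(\epsilon)$, then every $M_e$ is invertible and, whenever $0<|c-c'|_\infty\le3$, the matrices*

$$P_c^2-P_c,\qquad P_cP_{c'},\qquad(I-\varphi_c(N))P_c,\qquad\varphi_c(N)\Big(I-\sum_{|d-c|_\infty\le3}P_d\Big)\tag{3.3}$$

*have norm at most $\epsilon$.*

*Proof.* Suppose not. Then there is a sequence of instances with $\delta\to0$, each having a cell at which one of the claims fails. Shift the matrices so that this cell is $0$. The shift destroys the conjugation symmetry, which this proof does not use. We consider only the cells with $|c|_\infty\le3$, their sides, and the vertices with $|v|_\infty<5$. After passing to a subsequence, each of these vertices has the same type in all instances.

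Form the $C^*$-algebra of bounded sequences of matrices of the given sizes, modulo the sequences that tend to $0$ in norm. Represent it faithfully and unitally on a Hilbert space. Let $u_v$ and $m_e$ be the classes of $U_v$ and $M_e$. Let $z$ be the class of $\kappa(N)$, where $\kappa$ is the nearest-point map onto the square $|\cdot|_\infty\le20$. Then $z$ is normal. None of our scalar functions is changed by composition with $\kappa$. By Lemma 2.2(a), the classes of $F_c$, $F_e$ and $B_v$ are therefore $\varphi_c(z)$, $\varphi_e(z)$ and $\beta_v(z)$.

*The vertex unitaries commute.* Let $\mathcal H_v=\ker(z-v)=\ker\beta_v(z)$. We have $\beta_v(z)=u_v|\beta_v(z)|$. Hence, on $\mathcal H_v^\perp$, the operator $u_v$ is the Borel function $\beta_v/|\beta_v|$ of $z$, which maps $\mathcal H_v^\perp$ onto itself. Being unitary, $u_v$ also preserves $\mathcal H_v$.

On $\mathcal H_v$, the operators $z$ and $u_{v'}$ with $v'\neq v$ are scalars. On the orthogonal complement of all the $\mathcal H_v$, every $u_v$ is a function of $z$. So $z$ and the $u_v$ form a commuting normal family, and we regard them as functions on their joint spectrum $\mathcal X$. On $\mathcal X$,

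$$u_v=\frac{z-v}{|z-v|}\quad\text{whenever }0<|z-v|_\infty\le5.\tag{3.4}$$

*The edge matrices are invertible.* Let $e=(v,v')$. If $v$ is vertical, then $\Pi_vf_5(X_v)=f_5(X_v)$ and $f_5(\mathrm{Re}(z-v))\varphi_e(z)=\varphi_e(z)$. Multiplying $\varphi_e(z)$ by the class of $\Pi_v$ therefore leaves it unchanged. The same holds for horizontal vertices and for $v'$. Thus

$$m_e=1+\varphi_e(z)^2(u_{v'}\overline{u_v}-1).$$

Where $\varphi_e=1$, we have $|m_e|=1$. Where $\varphi_e=0$, we have $m_e=1$. Elsewhere, $e$ is seen from $z$ under an acute angle, and (3.4) gives $\mathrm{Re}\,m_e>0$. So $m_e$ is invertible, and $M_e$ is invertible in all but finitely many instances. The classes $\theta_e$ and $p_c$ of $\Theta_e$ and $P_c$ are now defined, and $e^{i\theta_e}=m_e/|m_e|$.

*A partition of the joint spectrum.* Consider a point of $\mathcal X$ with $|z|_\infty<5$. For $0<t<1$, put $\zeta_t=z$ if $z$ is not a vertex, and $\zeta_t=v+tu_v$ if $z=v$. Then $\zeta_t$ lies in an open cell or an open edge that does not depend on $t$. Let $\mathcal X_c$ and $\mathcal X_e=\mathcal X_{-e}$ be the resulting disjoint Borel subsets of $\mathcal X$. For every $v$ with $|z-v|_\infty\le5$, including $v=z$,

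$$u_v=\lim_{t\to0}\frac{\zeta_t-v}{|\zeta_t-v|}.\tag{3.5}$$

We claim that $e^{i\theta_e}=-1$ exactly on $\mathcal X_e$. By the formula for $m_e$, this equality holds if and only if $\varphi_e=1$ and $u_{v'}=-u_v$. If $z\notin\{v,v'\}$, this says that $z$ lies on the open edge. If $z=v$, then $u_{v'}=v-v'$, and it says that $u_v=v'-v$, that is, $\zeta_t$ lies on the open edge. The case $z=v'$ is symmetric. This proves the claim.

Let $q_e$ be the orthogonal projector onto $\ker(\theta_e-\pi)$. Since $\theta_{-e}=-\theta_e$ and $\|\theta_e\|\le\pi$, the spectral theorem gives

$$q_eq_{-e}=0,\qquad q_e+q_{-e}=1_{\mathcal X_e},\qquad\theta_e=a_e+\pi(q_e-q_{-e}).\tag{3.6}$$

Here $a_e$ is the function equal to $\mathrm{Arg}\,m_e\in(-\pi,\pi)$ off $\mathcal X_e$ and to $0$ on $\mathcal X_e$.

*The winding number.* Take a point with $\varphi_c(z)\ne0$ and a side $e\in\partial c$. Unless the point is in $\mathcal X_e$, (3.5) shows that $a_e$ is the limit of the oriented angle under which $e$ is seen from $\zeta_t$. The four angles sum to $2\pi$ inside the cell and to $0$ outside it. From a point of an open side, the other three sum to $\pi$. Therefore

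$$\frac{\varphi_c(z)^2}{2\pi}\sum_{e\in\partial c}a_e=1_{\mathcal X_c}+\frac12\sum_{e\in\partial c}1_{\mathcal X_e}.$$

Moreover, $\varphi_c(z)q_{\pm e}=q_{\pm e}$ for $e\in\partial c$, because $\varphi_c=1$ on $\mathcal X_e$. Inserting (3.6) into (3.2) yields

$$p_c=1_{\mathcal X_c}+\sum_{e\in\partial c}q_e.$$

Each oriented edge belongs to only one cell, so the $p_c$ are mutually orthogonal projectors. They satisfy $\varphi_c(z)p_c=p_c$. Where $\varphi_0(z)\ne0$, we have $|\zeta_t|_\infty<3$. Every edge meeting this region occurs with both orientations among the cells $|d|_\infty\le3$, so (3.6) gives $\varphi_0(z)(1-\sum_{|d|_\infty\le3}p_d)=0$.

The classes of all the matrices (3.3) with $c=0$ thus vanish. Their norms tend to $0$, which is a contradiction. ∎

### 3.3. Assembling the cells

Let $\Lambda$ be the diagonal matrix that assigns the value $c$ to each column of $Z_c$. Since $F_{\bar c}=\overline{F_c}$, the columns of $[F_cZ_c]_c$ with real labels are real. The others come in pairs $w,\bar w$ with labels $a\pm ib$, $b>0$.

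Let $J$ be the unitary matrix that replaces each such pair by $\sqrt2\,[\mathrm{Re}\,w,\ -\mathrm{Im}\,w]$ and keeps the other columns. Define

$$Z=[F_cZ_c]_c\,J,\qquad S=J^*\Lambda J.\tag{3.7}$$

Then $Z$ is real, and $S$ is a real Schur form in which each pair contributes $\left[\begin{smallmatrix}a&-b\\b&a\end{smallmatrix}\right]$. We measure residuals by

$$\mathcal L_1W=XW-W\mathrm{sym}(S),\qquad\mathcal L_2W=YW-W(-i\,\mathrm{skew}(S)),\qquad\mathrm{res}(W)=\max_{j=1,2}\|\mathcal L_jW\|.$$

The maps $\mathcal L_1$ and $i\mathcal L_2$ preserve real matrices. Let $\mathcal L_1^0,\mathcal L_2^0$ be the same maps with $X_0,Y_0$ in place of $X,Y$. These two maps commute.

The residual of $Z$ may be large. The next theorem shows that $Z$ is close to a matrix whose residual is small.

**Theorem 3.2.** *There is an absolute constant $\delta_0\in(0,\frac12]$ such that, under Assumption 2.1 and for $\delta\le\delta_0$, the matrix $Z$ is square, its singular values lie in $[\frac{11}{12},\frac{13}{12}]$, and there exists $W_\star\in\mathbb R^{n\times n}$ with*

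$$\|W_\star-Z\|\le\tfrac1{12},\qquad\mathrm{res}(W_\star)\le9.$$

*Proof.* Let $\epsilon\le\frac12$ and $\delta\le\min\{\epsilon,\delta(\epsilon)\}$. Put $Z^0=[\varphi_c(N)Z_c]_c$. Lemma 2.2(b) gives $\|Z-Z^0J\|=O(\epsilon)$. Lemma 3.1 gives $\|Z_cZ_c^*-P_c\|\le2\epsilon$, and hence

$$\|\varphi_c(N)Z_c-Z_c\|=O(\epsilon),\qquad\|Z_c^*Z_{c'}\|=O(\epsilon)\quad\text{for }0<|c-c'|_\infty\le3.\tag{3.8}$$

We use the following observation twice. A block matrix indexed by cells, whose blocks vanish for $|c-c'|_\infty>4$, is a sum of $81$ block diagonals. Its norm is thus at most $81$ times the largest norm of a block.

The blocks of $(Z^0)^*Z^0-I$ vanish for $|c-c'|_\infty>3$, since then $\varphi_c\varphi_{c'}=0$. The other blocks are $O(\epsilon)$ by (3.8). So $\|(Z^0)^*Z^0-I\|=O(\epsilon)$.

Next, let $\Xi=Z^0(Z^0)^*-I$, and let $\Delta_c$ be the spectral projector of $N$ for the half-open cell $c$. Since $\Delta_c\varphi_d(N)=0$ for $|d-c|_\infty\ge3$, we have $\Delta_c\Xi\Delta_{c'}=0$ for $|c-c'|_\infty>4$. Using $\Delta_c=\Delta_c\varphi_c(N)$, (3.8) and Lemma 3.1, we also have

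$$\Delta_c\Xi=\Delta_c\varphi_c(N)\Big(\sum_{|d-c|_\infty\le3}P_d-I\Big)+O(\epsilon)=O(\epsilon).$$

Thus $\|\Xi\|=O(\epsilon)$. For small $\epsilon$, both Gram matrices of $Z^0$ are invertible. So $Z^0$ and $Z$ are square, with singular values $1+O(\epsilon)$.

At most $16$ of the functions $\varphi_c$ are nonzero at any point, and $|\mathrm{Re}(z-c)|\le2$ where $\varphi_c(z)\neq0$. Hence

$$\|X_0Z^0-Z^0\,\mathrm{Re}\,\Lambda\|^2\le\Big\|\sum_c(X_0-(\mathrm{Re}\,c)I)^2\varphi_c(N)^2\Big\|\le64.$$

The same bound holds for $Y_0$ and $\mathrm{Im}\,\Lambda$. It follows that $\|\mathcal L_j^0(Z^0J)\|\le8$ and, for small $\epsilon$, that $\mathrm{res}(Z^0J)\le8+\delta\|Z^0\|\le9$.

Let $W_\star$ be the entrywise real part of $Z^0J$. Taking the real part increases neither the residual nor the distance to the real matrix $Z$. A sufficiently small absolute $\epsilon$ gives all the claims. ∎

We now fix $\delta=\delta_0$.

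## 4. Refinement and analysis of accuracy

### 4.1. Alternating filters

Consider a map $\mathcal LW=RW-WR'$ with $R,R'$ Hermitian. For $s>0$, define $\Phi_s(\mathcal L)=s^2(s^2+\mathcal L^2)^{-1}$. In eigenbases of $R$ and $R'$, this map is an entrywise scaling.

**Lemma 4.1.** *Let $\mathcal L^0W=R_0W-WR'$, where $R_0$ is Hermitian and $\|R-R_0\|\le\delta$. Then*

$$\|\Phi_s(\mathcal L)\|\le1,\qquad\|\mathcal L\Phi_s(\mathcal L)\|\le s,\qquad\|W-\Phi_s(\mathcal L)W\|\le\frac{\|\mathcal LW\|}s,\qquad\|\Phi_s(\mathcal L)-\Phi_s(\mathcal L^0)\|\le\frac\delta s.$$

*Proof.* We have $\Phi_s(\mathcal L)=\int p(t)e^{it\mathcal L}\,dt$ with $p(t)=\frac s2e^{-s|t|}$, and $e^{it\mathcal L}W=e^{itR}We^{-itR'}$ is an isometry. The first bound follows from $\int p=1$. The second follows by integration by parts, since $\int|p'|=s$. The last two follow from $\int|t|p(t)\,dt=1/s$, together with $\|W-e^{it\mathcal L}W\|\le|t|\|\mathcal LW\|$ and $\|e^{itR}-e^{itR_0}\|\le|t|\delta$. ∎

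Let $s_k=216\cdot2^k$, and let $K\ge1$ be the least integer with $s_K\ge\|X\|+\|Y\|+\|S\|+1$. A cell contributes to $S$ only if $F_c\ne0$, so $\|S\|\le\|X\|+\|Y\|+4$. Therefore $K=O(\ell)$, where $\ell=\log(2+\|A\|/\eta)$.

Put $\Psi_k=\Phi_{s_k}(\mathcal L_1)\Phi_{s_k}(\mathcal L_2)$. This map preserves real matrices. Let $\mathcal K$ be the set of all final iterates $W_K$ of

$$W_0=Z+G_0,\qquad W_k=\Psi_kW_{k-1}+G_k\quad(1\le k\le K),\tag{4.1}$$

where the $G_k$ range over the real matrices with $\|G_k\|\le18/s_k$. The set $\mathcal K$ is compact and convex.

**Lemma 4.2.** *The set $\mathcal K$ contains $W_\star$. Every $W\in\mathcal K$ has its singular values in $[\frac12,\frac32]$ and satisfies $\mathrm{res}(W)\le\rho:=670K$.*

*Proof.* Lemma 4.1 and $\mathrm{res}(W_\star)\le9$ give $\|W_\star-\Psi_kW_\star\|\le18/s_k$. Also $\|W_\star-Z\|\le\frac1{12}=18/s_0$. So the constant sequence $W_k=W_\star$ satisfies (4.1).

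For any sequence satisfying (4.1),

$$\|W_0-W_\star\|\le\tfrac16,\qquad\|W_k-W_\star\|\le\|W_{k-1}-W_\star\|+36/s_k.$$

Hence $\|W_k-W_\star\|\le\frac13$. The singular values of $W_\star$ are within $\frac16$ of $1$, so those of each $W_k$ are within $\frac12$ of $1$.

For the residual, let $\Psi_k^0=\Phi_{s_k}(\mathcal L_1^0)\Phi_{s_k}(\mathcal L_2^0)$ and write $W_k=\Psi_k^0W_{k-1}+G_k'$. Lemma 4.1 gives $\|G_k'\|\le(18+3\delta)/s_k\le20/s_k$. Unrolling the recursion,

$$W_K=\Psi_K^0\cdots\Psi_1^0W_0+\sum_{k=1}^{K-1}\Psi_K^0\cdots\Psi_{k+1}^0G_k'+G_K'.$$

All maps with superscript $0$ commute. Thus $\|\mathcal L_j^0\Psi_K^0\cdots\Psi_{k+1}^0\|\le s_{k+1}$ by Lemma 4.1. Since also $\|\mathcal L_j^0\|\le s_K$, we obtain

$$\|\mathcal L_j^0W_K\|\le\tfrac32s_1+40(K-1)+20=628+40K.$$

Replacing $\mathcal L_j^0$ by $\mathcal L_j$ adds at most $\frac32\delta<1$. ∎

The order of the scales matters here. The error created by one filter is damped by the next, so each scale contributes only a constant to the residual.

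### 4.2. Removing the logarithm

The set $\mathcal K$ contains a matrix with residual at most $9$, and all its elements have residual $O(K)$. Because this ratio is small, matrix multiplicative weights [1] needs few iterations.

For real $W$, let $\mathcal M(W)=\left[\begin{smallmatrix}0&R\\R^\top&0\end{smallmatrix}\right]$ with $R=\mathcal L_1W\oplus i\mathcal L_2W$. This real symmetric matrix of size $4n$ is linear in $W$. Its largest eigenvalue and its norm both equal $\mathrm{res}(W)$. Set $\alpha=\rho^{-2}$, $T=\lceil\rho^2\log4n\rceil$ and $\Sigma_0=0$. For $t=1,\dots,T$, compute

$$D_t=\frac{e^{\Sigma_{t-1}}}{\mathrm{tr}\,e^{\Sigma_{t-1}}},\qquad W^{(t)}\in\arg\min_{W\in\mathcal K}\mathrm{tr}(D_t\mathcal M(W)),\qquad\Sigma_t=\Sigma_{t-1}+\alpha\mathcal M(W^{(t)}).\tag{4.2}$$

The minimizer is explicit. Write the objective as a Frobenius inner product $\langle C_K,W\rangle$. Put $C_{k-1}=\Psi_k^*C_k$, where $\Psi_k^*=\Phi_{s_k}(\mathcal L_2)\Phi_{s_k}(\mathcal L_1)$ is the adjoint of $\Psi_k$. Then

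$$\langle C_K,W_K\rangle=\langle C_0,Z\rangle+\sum_{k=0}^K\langle C_k,G_k\rangle.$$

This is minimized by taking $G_k$ to be $-18/s_k$ times an orthogonal polar factor of $C_k$.

**Lemma 4.3.** *The average $W=\frac1T\sum_tW^{(t)}$ lies in $\mathcal K$ and satisfies $\mathrm{res}(W)\le11$.*

*Proof.* Convexity gives $W\in\mathcal K$. Since $W_\star\in\mathcal K$, we have $\mathrm{tr}(D_t\mathcal M(W^{(t)}))\le9$. We use the Golden–Thompson inequality $\mathrm{tr}\,e^{R+R'}\le\mathrm{tr}(e^Re^{R'})$ for Hermitian $R,R'$ [2, Sec. IX.3], and $e^x\le1+x+x^2$ for $|x|\le1$. They give

$$\mathrm{tr}\,e^{\Sigma_t}\le(1+9\alpha+\alpha^2\rho^2)\,\mathrm{tr}\,e^{\Sigma_{t-1}}\le e^{10\alpha}\,\mathrm{tr}\,e^{\Sigma_{t-1}}.$$

Hence $\alpha T\,\mathrm{res}(W)=\lambda_{\max}(\Sigma_T)\le\log4n+10\alpha T\le11\alpha T$. ∎

### 4.3. The algorithm and its accuracy

> **Algorithm 4.1** (real Schur decomposition from inexact parts).
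>
> **Input:** $\widehat Q,\widehat T,\widehat V,\widehat D,\eta$ as in Assumption 2.1.
>
> **step 1:** Divide $\widehat T$ and $\widehat D$ by $h=2\eta/\delta_0$.
>
> **step 2:** Compute the matrices $U_v,\Theta_e,Z_c$ of Section 3.1, then $Z$ and $S$ by (3.7).
>
> **step 3a (full version):** Run (4.2) and let $W$ be the average of the $W^{(t)}$.
>
> **step 3b (short version, instead of 3a):** Set $W=\Psi_K\cdots\Psi_1Z$.
>
> **step 4:** Compute the orthogonal polar factor $Q$ of $W$, and replace $S$ by $hS$.
>
> **return** $Q$ and $S$.

We can now state the main result, in the original units.

**Theorem 4.4.** *There is an absolute constant $C$ with the following property. For every $n$ and all data satisfying Assumption 2.1, Algorithm 4.1 in exact arithmetic returns $Q\in\mathrm O(n)$ and a real Schur form $S$ such that*

$$\|AQ-QS\|\le C\eta.$$

*The short version satisfies $\|AQ-QS\|\le C\eta\log(2+\|A\|/\eta)$.*

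*Proof.* We work in the scaled units. In both versions $W\in\mathcal K$, so $\sigma_{\min}(W)\ge\frac12$ by Lemma 4.2. Lemma A.1 then gives $\mathrm{res}(Q)\le2\,\mathrm{res}(W)$. Since $\|A-(X+iY)\|\le2\eta=\delta_0$,

$$\|AQ-QS\|\le\delta_0+\|\mathcal L_1Q+i\mathcal L_2Q\|\le1+4\,\mathrm{res}(W).$$

For the full version, this is at most $45$ by Lemma 4.3. For the short version, it is at most $1+4\rho=O(\ell)$. Multiplying by $h=2\eta/\delta_0$ restores the original units. ∎

The first bound is optimal up to the value of $C$. Indeed, exact decompositions of the parts of a normal matrix $A$ are valid data for both $A+\eta I$ and $A-\eta I$. No output has residual below $\eta$ for both.

The next corollary gives the comparison with (1.1).

**Corollary 4.5.** *Let $A\ne0$ be real and normal, with arbitrary eigenvalues, and let $\tau>0$.*

*(a) If the two residuals in Assumption 2.1 have spectral norm at most $\eta=\tau\varepsilon_{\rm m}\|A\|$, then $\|AQ-QS\|\le C\tau\varepsilon_{\rm m}\|A\|$. If $A$ is also orthogonal, then $\|AQ-QS\|_F\le C\tau\varepsilon_{\rm m}\|A\|_F$.*

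*(b) If they have Frobenius norm at most $\eta=\tau\varepsilon_{\rm m}\|A\|_F$, then $\|AQ-QS\|_F\le C\sqrt n\,\tau\varepsilon_{\rm m}\|A\|_F$.*

*Proof.* Apply Theorem 4.4 and $\|\cdot\|\le\|\cdot\|_F\le\sqrt n\|\cdot\|$. For orthogonal $A$, we have $\|A\|_F=\sqrt n\|A\|$. ∎

When the quotients in (1.1) are small, that bound can be the better one. One may run the method of [14] first and call Algorithm 4.1 only if the residual is too large.

**Remark 4.6 (inexact steps).** The proof of Lemma 3.1 does not see perturbations that tend to zero. Theorem 3.2 therefore remains true, with a smaller $\delta_0$, if $B_v$, $M_e$ and $P_c$ are perturbed by at most $\delta$ before being factorized, provided their block structure and symmetries are kept. In step 3b, Lemma 4.2 allows a real error of norm $18/s_k$ at iteration $k$. This allowance is at least a constant multiple of $\min\{1,\eta/\|A\|\}$, the relative accuracy of the input. We do not carry out an operation-by-operation rounding analysis.

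**Remark 4.7 (the constant $\delta_0$).** Its value need not be known. Run the full version with $\delta=\frac12,\frac14,\dots$ in place of $\delta_0$. Abandon a run if some $M_e$ is singular or the $Z_c$ do not have $n$ columns in total, and stop once $\|AQ-QS\|\le45h$. This happens at the latest for the first $\delta\le\delta_0$, so the accuracy and the cost change only by absolute factors.

## 5. Complexity analysis

As in the exact-arithmetic part of [14], we treat the eigensolver as an oracle. We charge $O(m^\omega)$ operations, with $2\le\omega\le3$, for a product or a Hermitian eigenvalue decomposition of size $m$. Scalar operations, including the cutoffs and the floor function, have unit cost. The classical count is $\omega=3$.

Singular value and polar decompositions reduce to these primitives. So does the logarithm of a unitary matrix $U$. The eigenvalues of $U+U^*$ determine those of $U$ up to conjugation, so we can choose a unimodular $\xi$ outside the spectrum of $U$. The Hermitian matrix $i(\xi I+U)(\xi I-U)^{-1}$ then has the same eigenspaces as $U$.

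**Theorem 5.1.** *In this model and under Assumption 2.1, step 2 of Algorithm 4.1 costs $O(n^\omega)$. The short version costs $O(n^\omega\ell)$ and the full version costs $O(n^\omega\ell^3\log2n)$, where $\ell=\log(2+\|A\|/\eta)$.*

*Proof.* Let $V_X=\widehat V$ and $V_Y$ be unitary eigenvector matrices of $X$ and $Y$, with sorted eigenvalues. The matrix $V_Y$ is read off from $\widehat Q$. Compute $\Gamma=V_X^*V_Y$ once. All local matrices are stored in these coordinates.

*Vertices.* Only the restriction of $B_v$ to the range of $\Pi_v$ is needed. Consider the vertical vertices with a fixed real part, and let $a\ge1$ be the common rank of their projectors. Each eigenvalue of $Y$ lies in at most $12$ of the windows $(\mathrm{Im}\,v-6,\mathrm{Im}\,v+6)$. Each window of a vertical vertex contains at least $a$ eigenvalues. So there are at most $12n/a$ such vertices.

For each of them, we need $\Gamma'D_v\Gamma'^*$. Here $\Gamma'$ is a fixed $a\times n$ block of $\Gamma$, and $D_v=V_Y^*\chi(Y_v)V_Y$ is diagonal. We visit the vertices by increasing imaginary part and update this product. An update that changes $r$ diagonal entries costs $O((a+r)a^{\omega-1})$, and each entry changes at most $13$ times.

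Including the polar decompositions, these vertices cost $O(na^{\omega-1})$. The values of $a$ over all real parts sum to at most $12n$, so the total is $O(n^\omega)$. Horizontal vertices are treated in the same way.

*Edges and cells.* Let $a_c$ and $b_c$ count the eigenvalues of $X_c$ and $Y_c$ in $(-7,7)$, and let $m_c=\min\{a_c,b_c\}$. Cells with $m_c=0$ have $F_c=0$ and are skipped.

For the other cells, $F_c$ and the four $F_e$ are diagonal scalings of one $a_c\times b_c$ block of $\Gamma$. Each of the four $\Pi_vU_v$ acts on at most $m_c$ of the corresponding eigenvectors of $X$ or of $Y$. Thus $M_e-I$ is obtained in factored form by a bounded number of products of matrices with one dimension at most $m_c$ and the other at most $\max\{a_c,b_c\}$.

The matrices $M_e-I$ and $\Theta_e$ are supported on the range of $F_e$, and $P_c$ is supported on the range of $F_c$. These ranges have dimension at most $m_c$. The coordinates of $F_cZ_c$ therefore cost

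$$O(\max\{a_c,b_c\}\,m_c^{\omega-1})=O(a_cb_c\,n^{\omega-2}).$$

Since $\sum_ca_cb_c\le(14n)^2$, all cells together cost $O(n^\omega)$. One multiplication by $V_X$ then gives $Z$.

*Refinement.* Applying $\Psi_k$ or its adjoint takes a bounded number of matrix products and entrywise scalings. So step 3b costs $O(Kn^\omega)$. Each of the $T=O(K^2\log2n)$ iterations of (4.2) needs one symmetric exponential, $O(K)$ filters and $K+1$ polar factors. Step 4 costs $O(n^\omega)$. Since $K=O(\ell)$, the claims follow. ∎

## 6. Application: the distance to real normal matrices

Loring and Sørensen [12] proved that an almost normal real matrix is close to a real normal matrix, without giving a rate. Herrera [7] developed a general method for restoring such symmetries. Theorem 4.4 does not require $N$ to be real, so it shows that the real constraint costs only a constant factor.

**Corollary 6.1.** *For $A\in\mathbb R^{n\times n}$, let $d_{\mathbb R}(A)$ and $d_{\mathbb C}(A)$ be the spectral-norm distances to the real and to the complex normal matrices. Then*

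$$d_{\mathbb R}(A)\le C\,d_{\mathbb C}(A)\le C\,C_{\rm KS}\|AA^\top-A^\top A\|^{1/2}.$$

*Proof.* Apply Theorem 4.4 with exact decompositions of the two parts and any $\eta>d_{\mathbb C}(A)$. The matrix $QSQ^\top$ is real, normal and within $C\eta$ of $A$. Let $\eta$ decrease to $d_{\mathbb C}(A)$, and use (1.2). ∎

## 7. Conclusion

In the spectral norm, the real Schur decomposition of a normal matrix can be made as accurate as the decompositions of its two parts, up to an absolute constant. Neither the eigenvalue gaps nor the dimension enter the bound. In the model of Section 5, the cost exceeds that of the Hermitian primitives only by logarithmic factors. We leave open an explicit value of $C$, a complete floating-point analysis, and a Frobenius-norm bound without the factor $\sqrt n$ at the same cost.

## Appendix A. Auxiliary estimates

*Proof of Lemma 2.2.* Let $\hat f(t)=\int f(x)e^{-itx}\,dx$. Part (a) follows from $\|e^{itX}-e^{itX_0}\|\le|t|\delta$ and

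$$g(x)=g(0)+\frac1{2\pi}\int\widehat{g'}(t)\,\frac{e^{itx}-1}{it}\,dt.$$

For (b), write $f=f_1$. For $\theta\in[0,2\pi]$, Poisson summation gives

$$\sum_{j\in\mathbb Z}e^{ij\theta}f(x-j)=\sum_{m\in\mathbb Z}\hat f(\theta+2\pi m)\,e^{i(\theta+2\pi m)x}.$$

Put $R_j=f(X-jI)-f(X_0-jI)$. Since $\hat f$ decays rapidly, $\|\sum_je^{ij\theta}R_j\|=O(\delta)$ uniformly in $\theta$. Multiplying this sum by its adjoint and averaging over $\theta$ gives $\|\sum_jR_j^2\|=O(\delta^2)$. The same holds for $R_k'=f(Y-kI)-f(Y_0-kI)$.

For $c=j+ik$,

$$F_c-\varphi_c(N)=R_jf(Y-kI)+f(X_0-jI)R_k'.$$

Since $\sum_jf(x-j)^2\le4$, the block rows formed by these two terms have squared norms at most $4\|\sum_jR_j^2\|$ and $4\|\sum_kR_k'^2\|$. ∎

The last lemma is an infinitesimal form of Li's bound for polar factors [10].

**Lemma A.1.** *Let $R,R'$ be Hermitian, and let $W=QP$ with $Q$ unitary and $P$ positive definite. Then $\|RQ-QR'\|\le\|RW-WR'\|/\sigma_{\min}(W)$.*

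*Proof.* Put $D=Q^*RQ-R'$ and $E=Q^*(RW-WR')=DP+(R'P-PR')$. The term in parentheses is skew-Hermitian, so $DP+PD=E+E^*$. Thus $D=\int_0^\infty e^{-tP}(E+E^*)e^{-tP}\,dt$, which gives $\|D\|\le\|E\|/\sigma_{\min}(W)$. ∎
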